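\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\lone}{\mathcal L_1}
\newcommand{\nrm}[1]{\left\lVert#1\right\rVert_{\lone}}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcP}{\mathcal P}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{An Asymptotically Sharp Trade-off Between State Tightening and Delay Margin for $\lone$ Adaptive Control with Filters of Near-Unit Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\lone$ adaptive reference governor tightens the constraints of a linear system with matched uncertainty by amounts that depend on a low-pass filter. A faster filter lowers the state tightening but tolerates less actuator delay, and a filter with $\lone$ norm above one raises the input tightening. This paper finds the least state tightening compatible with a delay margin $\tau$, to first order as $\tau\to0$, over all diagonal filters whose norms tend to one. We work in the fast-adaptation limit and measure tightening by the worst-case error of the delay-free loop under magnitude-bounded uncertainty. For the $i$th state the answer is $(2\tau/\kappa)\sum_j|B_{ij}|b_j$, where $B$ is the input matrix, $b_j$ are the uncertainty bounds, and $\kappa\approx2.559$ is an explicit universal constant. One family of filters attains this value for all states at once, while first-order filters need at least $2\kappa/\pi\approx1.63$ times as much. The proof also gives a sharp inequality for classical servos: for a strictly proper rational loop whose closed-loop step response rises monotonically to one, the product of the velocity constant and the delay margin is at most $\kappa$.
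\end{abstract}

\section{Introduction}
A reference governor (RG) enforces constraints by altering the command sent to a stabilized plant \cite{garone}. Zhao, Kolmanovsky and Hovakimyan \cite{zkh} combined an RG with an $\lone$ adaptive controller ($\lone$AC) \cite{book} to handle matched uncertainty. In their scheme, called $\lone$-RG, each state and each input stays within a known distance of its nominal value, and the constraints are tightened by these distances. As adaptation and filtering become faster, the state tightening tends to zero and the input tightening tends to the size of the uncertainty. They note that fast filtering costs robustness, but do not quantify the cost.

The filter in \cite{zkh} is of first order, which is chosen for simplicity. In a constrained problem this choice has a further merit. The input tightening contains the $\lone$ norm of the filter as a factor, and a first-order filter has the least possible norm, namely one. Many other filters have norm equal or close to one. We ask how much state tightening they can save when the delay margin is prescribed.

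\subsection{Related Work}
\noindent{\bf Uncertainty compensation under constraints}: The separate bounds of \cite{zkh} were extended to unmatched uncertainty and used for model predictive control in \cite{tao1,tao2}. These works certify the tightening for a given filter. Our concern is the best that any filter can do.

\noindent{\bf Filter design for the $\lone$AC}: The delay margin of an $\lone$AC was related to that of a linear loop in \cite{cao}. The trade-off between this margin and the performance bounds has been approached through linear matrix inequalities and numerical multi-criteria optimization \cite{li,kim}. We are not aware of an exact optimal value over filters of unrestricted order.

\noindent{\bf Limits on delay margins}: Middleton and Miller \cite{mm} bounded the delay margin achievable by linear control of an unstable plant, sharply in several cases; see also \cite{qi}. There the obstruction is an unstable pole. Here it is a time-domain performance requirement, and it is present for stable plants too.

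\noindent{\bf Fourier extremal problems}: Our argument concerns functions whose cosine transform is nonpositive beyond a given frequency, as in the work of Chernykh \cite{chernykh} and Logan \cite{logan}. Their sine kernel is the case $\beta=1$ of \eqref{eq:nu} below. We construct \eqref{eq:nu} by applying a differential operator to an autocorrelation, a device associated with Yudin \cite{yudin}, and the autocorrelation is Bohman's window \cite{bohman}. The delay problem adds a constraint on the phase, which changes both the extremal kernel and the certificate of optimality.

\subsection{Contributions}
Firstly, we prove that the delay margin of the loop formed by a unit-norm filter is at most $\kappa$ times the mean of its impulse response, where
\begin{equation}\label{eq:kappa}
\kappa\triangleq\max_{1/2\le\beta\le1}\frac{\theta_\beta}{\mu_\beta},\qquad
\theta_\beta\triangleq2\arctan\frac4{\pi\beta},\qquad
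\mu_\beta\triangleq\frac\pi8\Big(\beta+\frac1\beta\Big).
\end{equation}
Numerically, $\kappa\approx2.559$, attained at $\beta\approx0.67$. The constant cannot be lowered. First-order filters give $\pi/2$.

Secondly, for the full multi-input loop in the fast-adaptation limit, we determine the least state tightening to first order in the delay margin, among diagonal filters whose norms tend to one. In this regime:
\begin{itemize}
\item The separate state bounds do not compete, since one family of filters is optimal for all of them.
\item The optimal tightening does not depend on the system matrix or on the baseline controller.
\item First-order filters lose a factor of at least $2\kappa/\pi$ in every state that the uncertainty affects.
\end{itemize}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} gives preliminaries. Section~\ref{sec:filter} treats a single filter, Section~\ref{sec:main} treats the full loop, and Section~\ref{sec:ex} gives examples.

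{\it Notations}: The imaginary unit is $\jmath$. For a stable proper scalar transfer function $G$, $\nrm{G}$ is $|G(\infty)|$ plus the integral of the absolute value of the impulse response of $G-G(\infty)$. This norm is submultiplicative and bounds $|G(s)|$ on $\re s\ge0$. Convolution is denoted by $*$.

\section{Problem Statement}\label{sec:problem}
As in \cite{zkh}, consider
\begin{equation}\label{eq:plant}
\dot x=Ax+B\big(u+f(t,x)\big),\qquad u=K_xx+K_vv+u_{\rm a},
\end{equation}
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The command $v$ comes from the RG, and $u_{\rm a}$ is the adaptive input. The nominal signals $x_{\rm n},u_{\rm n}$ are obtained with $f=u_{\rm a}=0$, the same command and the same initial state.

\begin{assumption}\label{as}
The matrix $A_m\triangleq A+BK_x$ is Hurwitz, $B$ has full column rank, and $|f_j|\le b_j$ on the operating region for known constants $b_j>0$.
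\end{assumption}

\begin{definition}
A \emph{filter} is a stable, strictly proper, real rational function $C(s)$ with $C(0)=1$. Its \emph{excess} is $\nrm C-1\ge0$. A \emph{diagonal filter} is a matrix $\mcC=\diag(C_1,\dots,C_m)$ of filters.
\end{definition}
The excess is zero exactly when the impulse response is nonnegative.

We study the reference system of the $\lone$AC, which is its limit as the estimation sample time $T$ tends to zero \cite[Theorem 1]{zkh}. There $u_{\rm a}=-\mcC f$, so $x-x_{\rm n}=H(I-\mcC)f$ with $H(s)\triangleq(sI-A_m)^{-1}B$. The smallest bound on $|x_i-x_{{\rm n},i}|$ that is valid for all signals with $|f_j|\le b_j$ is
\begin{equation}\label{eq:rho}
\rho_i(\mcC)\triangleq\sum_{j=1}^mb_j\nrm{H_{ij}(1-C_j)}.
\end{equation}
We call $\rho_i$ the \emph{state tightening}. With each $b_j$ replaced by $\max_jb_j$, it is the limit of the separate bound in \cite[Theorem 3]{zkh} under fast adaptation and optimal scaling. The corresponding tightening of the $j$th input is
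\begin{equation}\label{eq:input}
\nrm{C_j}b_j+\sum_{i=1}^n|(K_x)_{ji}|\,\rho_i(\mcC).
\end{equation}
When the state tightening vanishes, \eqref{eq:input} tends to $b_j$ if and only if the excess of $C_j$ tends to zero.

Now let the $j$th actuator have a constant delay $\tau_j$ that is unknown to the controller, and put $D(s)\triangleq\diag(1-e^{-s\tau_j})$. The estimator then sees $\sigma=f-Du$ in place of $f$. Hence $u_{\rm a}=-\mcC\sigma$ and $u-u_{\rm n}=-\mcP\sigma$, where
\begin{equation}\label{eq:P}
\mcP\triangleq\mcC-K_xH(I-\mcC).
\end{equation}
It follows that $(I-D\mcP)\sigma=f-Du_{\rm n}$. Since $\mcP$ is stable and strictly proper, stability of this loop is expressed by the following condition.

\begin{definition}
A diagonal filter $\mcC$ \emph{tolerates the delay} $\tau$ if $\det(I-D(s)\mcP(s))\ne0$ for all $\re s\ge0$ and all $\tau_1,\dots,\tau_m\in[0,\tau]$.
\end{definition}

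Our problem is this: {\it Among the diagonal filters that tolerate a small delay $\tau$ and have small excess, find the least possible value of each $\rho_i$.}

\begin{remark}
Tightening and delay margin are separate specifications here. The tightening \eqref{eq:rho} refers to the delay-free loop, as in \cite{zkh}, and the margin concerns stability only. Like the bounds in \cite{zkh}, \eqref{eq:rho} makes no use of a bound on the rate of change of $f$ in time.
\end{remark}

\section{Overview and Preliminaries}\label{sec:prelim}
\subsection{Overview of the Argument}
A delay margin is a nonconvex constraint on the filter. Once the highest crossover frequency and the phase margin there are fixed, however, it implies a family of linear inequalities, one for each higher frequency. We add countably many of them with suitable weights to bound the integral of the step error from below. An explicit kernel makes all of them tight at once. For the full loop, a small tightening forces the crossover to be so high that the baseline controller is a small perturbation.

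\subsection{Crossovers and the Delay Margin}
For a filter $C$, let $\tau^\star(C)$ be the smallest $\tau\ge0$ for which $1-(1-e^{-s\tau})C(s)$ has a zero in $\re s\ge0$. This is the delay margin of the loop $L=C/(1-C)$.

A \emph{crossover} is a frequency $\omega>0$ with $\re C(\jmath\omega)=\frac12$, or equivalently $|L(\jmath\omega)|=1$. Its \emph{phase margin} $\theta(\omega)\in(0,2\pi)$ is defined by
\begin{equation}\label{eq:cross}
C(\jmath\omega)=\frac1{1-e^{-\jmath\theta}}=\frac12-\frac\jmath2\cot\frac\theta2.
\end{equation}
Since $C$ is rational with $C(0)=1$ and $C(\infty)=0$, the set of crossovers is finite and nonempty, and $\re C(\jmath\omega)<\frac12$ beyond the highest one. The next lemma is standard.

\begin{lemma}\label{lem:margin}
For every filter, $\tau^\star(C)$ is the minimum of $\theta(\omega)/\omega$ over the crossovers.
\end{lemma}
\begin{proof}See the appendix.\end{proof}

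If $c$ is the impulse response of $C$, define the step error and its absolute integral by
\begin{equation}
g(t)\triangleq\int_t^\infty c(\xi)\,d\xi,\qquad
\mu(C)\triangleq\int_0^\infty|g(t)|\,dt=\nrm{(1-C)/s}.
\end{equation}
For zero excess, $\mu(C)$ is the mean of the probability density $c$. Replacing $C(s)$ by $C(\ell s)$ multiplies both $\mu$ and $\tau^\star$ by $\ell$.

\section{A Sharp Inequality for a Single Filter}\label{sec:filter}
The estimate $|1-C(\jmath\omega)|\le\mu\omega$ at a single crossover gives only $\tau^\star/\mu\le\max_\theta2\theta\sin(\theta/2)\approx7.28$. The weights in the following lemma let us use the higher frequencies as well.

\begin{lemma}\label{lem:cert}
Let $\frac12\le\beta<1$ and $\lambda\triangleq\beta^{-2}-1\in(0,3]$. There are frequencies $\Omega_k\ge1$ and weights $w_k\ge0$, indexed by odd $k\ge1$, such that $\sum_kw_k=\pi/(2\beta)$ and
\[
F(t)\triangleq\sum_kw_k(1-\cos\Omega_kt)-\lambda\sin t
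\]
satisfies $-3\le F(t)\le\min(t,4\pi)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Put $a=\pi/\beta\in(\pi,2\pi]$ and $M=\lambda/\cos(a/2)<0$. Since $|\cos(a/2)|=\sin\big(\frac\pi2(\frac1\beta-1)\big)\ge\frac1\beta-1$, we have
\begin{equation}\label{eq:M}
|M|\le\frac1\beta+1\le\frac2\beta\le\frac{3a}4.
\end{equation}

\emph{The weights.} Expand $q(t)=1+M\cos(t-a/2)$ on $[0,a]$ as $\sum_{k\ge1}q_k\sin k\beta t$. The even coefficients vanish because $q$ is symmetric about $a/2$. For odd $k$, two integrations by parts give
\[
\int_0^a\cos(t-a/2)\sin k\beta t\,dt=\frac{2k\beta\cos(a/2)}{k^2\beta^2-1},
\qquad\text{so}\qquad
q_k=\frac4a\Big(\frac1{k\beta}+\frac{\lambda k\beta}{k^2\beta^2-1}\Big).
\]
The choice of $\lambda$ makes $q_1=0$. For odd $k\ge3$ we have $k\beta>1$, so $q_k>0$. Define
\[
\Omega_1=1,\quad w_1=-M\sin(a/2)\ge0,\qquad
\Omega_k=k\beta,\quad w_k=\frac{q_k}{k\beta}\quad(k=3,5,\dots).
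\]
The function $Q(t)=\sum_{k\ge3}w_k(1-\cos k\beta t)$ is even and $2a$-periodic. Termwise integration of the sine series gives
\[
Q(t)=t+M\sin(t-a/2)-w_1,\qquad0\le t\le a.
\]
Averaging over $[0,a]$ yields $\sum_{k\ge3}w_k=a/2-w_1$. The weights therefore sum to $\pi/(2\beta)$.

\emph{The bounds.} Clearly $F\ge-\lambda\ge-3$. Let $t'\in[0,a]$ be the distance from $t$ to $2a\mathbb Z$. Since $w_1\cos t+\lambda\sin t=M\sin(t-a/2)$,
\begin{equation}\label{eq:F}
F(t)=t'+M\sin(t'-a/2)-M\sin(t-a/2).
\end{equation}
Thus $F(t)=t$ on $[0,a]$. For $t=a+\xi$ with $0\le\xi\le a$ we have $t'=a-\xi$, and
\[
F(t)-t=-2(\xi+\lambda\sin\xi)\le0,
\]
because $\sin\xi\ge0$ for $\xi\le\pi$ and $\lambda<\pi$.

It remains to show that $F\le2a$ everywhere, since $2a\le4\pi$. If $t'\ge a/2$, the middle term of \eqref{eq:F} is nonpositive, so $F\le a+|M|$. Otherwise $F\le a/2+2|M|$. Both bounds are at most $2a$ by \eqref{eq:M}.
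\end{proof}

The next lemma allows an error $\eta$ in the frequency response, which will later absorb the baseline controller.

\begin{lemma}\label{lem:key}
Let $C$ be a filter with excess at most $\delta$. Suppose that $\omega_c>0$, $\theta\in(0,2\pi)$ and $\eta\ge0$ satisfy
\[
\re C(\jmath\omega)\le\tfrac12+\eta\quad\forall\omega\ge\omega_c,\qquad
-\im C(\jmath\omega_c)\le\tfrac12\cot\tfrac\theta2+\eta.
\]
Then
\begin{equation}\label{eq:key}
\omega_c\int_0^{4\pi/\omega_c}g(t)\,dt\ \ge\ (1-10\delta-8\eta)\max\Big(\frac\pi4,\frac\theta\kappa\Big).
\end{equation}
\end{lemma}
\begin{proof}
Rescale time so that $\omega_c=1$. The left side of \eqref{eq:key} is then $I=\int_0^\infty\min(t,4\pi)c(t)\,dt$. Take $F$ from Lemma~\ref{lem:cert}. The negative part of $c$ has mass at most $\delta/2$, and $0\le\min(t,4\pi)-F(t)\le4\pi+3$. Hence
\begin{align*}
I&\ge\int_0^\infty Fc\,dt-\frac{4\pi+3}2\delta
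=\sum_kw_k\big(1-\re C(\jmath\Omega_k)\big)+\lambda\im C(\jmath)-\frac{4\pi+3}2\delta\\
&\ge J_\beta(\theta)-(\pi+3)\eta-\frac{4\pi+3}2\delta
\ \ge\ J_\beta(\theta)-\frac\pi4(8\eta+10\delta),
\end{align*}
where
\[
J_\beta(\theta)\triangleq\frac\pi{4\beta}-\frac12\Big(\frac1{\beta^2}-1\Big)\cot\frac\theta2.
\]
By continuity, the bound also holds for $\beta=1$, where $J_1\equiv\pi/4$. It therefore suffices to find $\beta\in[\frac12,1]$ with $J_\beta(\theta)\ge\theta/\kappa$.

From $\cot(\theta_\beta/2)=\pi\beta/4$ we get $J_\beta(\theta_\beta)=\mu_\beta\ge\theta_\beta/\kappa$. This settles $\theta\in[\theta_1,\theta_{1/2}]$. For $\theta<\theta_1$, take $\beta=1$. For $\theta>\theta_{1/2}$, take $\beta=\frac12$ and use $J_{1/2}'\ge3/4>1/\kappa$, which holds because $\kappa\ge\theta_1/\mu_1>2$.
\end{proof}

\begin{theorem}\label{th:filter}
Every filter $C$ with excess at most $\delta$ satisfies
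\begin{equation}\label{eq:th1}
(1-10\delta)\,\tau^\star(C)\le\kappa\,\mu(C).
\end{equation}
The supremum of $\tau^\star(C)/\mu(C)$ over filters with zero excess equals $\kappa$.
\end{theorem}
\begin{proof}
We may assume $\delta<1/10$. Apply Lemma~\ref{lem:key} at the highest crossover with $\eta=0$, and use $\theta/\omega_c\ge\tau^\star(C)$ from Lemma~\ref{lem:margin}. This gives \eqref{eq:th1}. We prove sharpness in two steps.

\emph{The extremal kernel.} Fix $\beta\in[\frac12,1]$ and $a=\pi/\beta$. Let $\psi(t)=(\beta/\sqrt8)\cos\beta t$ for $|t|\le a/2$, and $\psi=0$ elsewhere. Its Fourier transform $\hat\psi$ is real. The even function $R=\psi*\psi$ is supported on $[-a,a]$, and
\[
R(t)=\frac\beta{16}\big[(\pi-\beta t)\cos\beta t+\sin\beta t\big],\qquad0\le t\le a.
\]
In particular, $R\ge0$ and $R'(0)=R'(a)=R(a)=0$. Define
\begin{equation}\label{eq:nu}
\nu(t)\triangleq2(R+R'')(t)=\frac\beta8\big[(1-\beta^2)(\pi-\beta t)\cos\beta t+(1+\beta^2)\sin\beta t\big]
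\end{equation}
on $[0,a]$, and $\nu(t)=0$ for $t>a$. This function is continuous on $[0,\infty)$. It is nonnegative, since it equals $2(1-\beta^2)R+\frac{\beta^3}4\sin\beta t$ on $[0,a]$. Moreover,
\begin{equation}\label{eq:moments}
\int\nu\,dt=\frac12,\quad
\int t\nu\,dt=\mu_\beta,\quad
\int\nu\sin t\,dt=2R(0)=\frac{\pi\beta}8,\quad
\int\nu\cos\omega t\,dt=(1-\omega^2)\hat\psi(\omega)^2.
\end{equation}
The first two identities follow by direct integration, and the last two by integrating $R''$ by parts.

Let $N$ be the Laplace transform of $\nu$. For $0<\zeta<1$, put
\[
C_\zeta(s)=(1-\zeta)\Big(\frac12+N(s)\Big)+\frac\zeta{1+s}.
\]
By \eqref{eq:moments},
\begin{equation}\label{eq:sign}
\re C_\zeta(\jmath\omega)-\frac12=(1-\omega^2)\Big[(1-\zeta)\hat\psi(\omega)^2+\frac\zeta{2(1+\omega^2)}\Big].
\end{equation}
This has the sign of $1-\omega$ and is bounded away from zero outside any neighborhood of $\omega=1$ in $[0,\infty)$.

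\emph{Rational approximation.} The function $e^t\nu(t)$ is a continuous nonnegative function of $e^{-t}\in[0,1]$. Approximate it uniformly by positive polynomials in $e^{-t}$ and normalize. For each $\epsilon>0$, this gives a kernel $\nu_\epsilon\ge0$ of mass $\frac12$ with a stable rational transform $N_\epsilon$ and $\int(1+t)|\nu_\epsilon-\nu|\,dt\le\epsilon$. Then
\[
C_{\zeta,\epsilon}(s)=(1-\zeta)\Big(\frac1{2(1+\epsilon s)}+N_\epsilon(s)\Big)+\frac\zeta{1+s}
\]
is a filter with zero excess. On the whole imaginary axis, $\re C_{\zeta,\epsilon}\le\re C_\zeta+\epsilon$. Also, $C_{\zeta,\epsilon}\to C_\zeta$ uniformly on bounded sets of frequencies as $\epsilon\to0$. By \eqref{eq:sign}, all crossovers of $C_{\zeta,\epsilon}$ tend to $1$. Lemma~\ref{lem:margin}, \eqref{eq:cross} and \eqref{eq:moments} now give
\[
\tau^\star(C_{\zeta,\epsilon})\to2\operatorname{arccot}\Big((1-\zeta)\frac{\pi\beta}4+\zeta\Big),\qquad
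\mu(C_{\zeta,\epsilon})\to(1-\zeta)\mu_\beta+\zeta.
\]
As $\zeta\to0$, the ratio of these limits tends to $\theta_\beta/\mu_\beta$. Maximizing over $\beta$ completes the proof.
\end{proof}

\begin{remark}
Zero excess means that the closed-loop step response of $L=C/(1-C)$ rises monotonically to one. The velocity constant $\lim_{s\to0}sL(s)$ then equals $1/\mu(C)$. By Theorem~\ref{th:filter}, its product with the delay margin is at most $\kappa$. By Lemma~\ref{lem:key}, the velocity constant is also at most $4/\pi$ times the highest crossover frequency. The construction with $\beta=1$ shows that this second bound is sharp too.
\end{remark}

\begin{remark}\label{rem:price}
In the limit, the optimal filter applies half of the estimate at once and spreads the other half according to \eqref{eq:nu}. Filters close to it keep $|L|$ close to one over a wide band. They are therefore sensitive to noise, and to an increase of actuator gain combined with delay. Further design requirements may put $\kappa$ out of reach, but \eqref{eq:th1} remains valid under all of them.
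\end{remark}

\section{The Least State Tightening for a Small Delay Margin}\label{sec:main}
We now return to \eqref{eq:plant}. Let $h_{ij}(t)=(e^{A_mt}B)_{ij}$, and define
\begin{equation}
r_i\triangleq\sum_{j=1}^m|B_{ij}|\,b_j,\qquad V_i\triangleq\sum_{j=1}^m\nrm{sH_{ij}}b_j.
\end{equation}
Here $\nrm{sH_{ij}}=|B_{ij}|+\int_0^\infty|\dot h_{ij}|\,dt$. Since $h_{ij}$ goes from $B_{ij}$ to $0$, we have $V_i\ge2r_i$, with equality exactly when $h_{i1},\dots,h_{im}$ are all monotone.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, the following hold for the reference system.
\begin{enumerate}
\item[(a)] There is a constant $K$, depending only on $A$, $B$ and $K_x$, such that every diagonal filter that tolerates the delay $\tau$, and whose entries have excess at most $\delta$, satisfies
\begin{equation}\label{eq:lower}
\rho_i(\mcC)\ge(1-10\delta-K\tau)\,\frac{2r_i}\kappa\,\tau,\qquad i=1,\dots,n.
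\end{equation}
\item[(b)] For all small $\tau$ there is a diagonal filter $\mcC^\tau$ that tolerates the delay $\tau$, such that as $\tau\to0$ the excess of each entry tends to zero and
\begin{equation}\label{eq:upper}
\rho_i(\mcC^\tau)=\frac{2r_i}\kappa\,\tau+o(\tau),\qquad i=1,\dots,n.
\end{equation}
With excess exactly zero, one can achieve $\rho_i=V_i\tau/\kappa+o(\tau)$ for all $i$.
\item[(c)] Over the first-order filters $\diag\big(k_j/(s+k_j)\big)$ that tolerate the delay $\tau$, the infimum of $\rho_i$ is $2V_i\tau/\pi+o(\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $i,j$ with $B_{ij}\ne0$, and let $E=\nrm{H_{ij}(1-C_j)}$. It suffices to show that
\[
E\ge(1-10\delta-K\tau)\,2|B_{ij}|\tau/\kappa.
\]
We may assume that $\delta\le1/10$ and $E\le2|B_{ij}|\tau/\kappa$. By enlarging $K$, we may also assume that $\tau$ is small. Below, the smallness threshold and the constants in $O(\cdot)$ depend only on $A$, $B$ and $K_x$.

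Since $sH_{ij}(s)\to B_{ij}$ at infinity, there is $\omega_0>0$ with $|H_{ij}(\jmath\omega)|\ge|B_{ij}|/(2\omega)$ for $\omega\ge\omega_0$. Using $\kappa>2$, we obtain
\begin{equation}\label{eq:low}
|1-C_j(\jmath\omega)|\le\frac{2\omega E}{|B_{ij}|}\le2\omega\tau,\qquad\omega\ge\omega_0.
\end{equation}
The entry $P=\mcP_{jj}=C_j-(K_xH)_{jj}(1-C_j)$ of \eqref{eq:P} is itself a filter. As $K_xH$ is stable and strictly proper, \eqref{eq:low} gives
\[
\eta\triangleq\sup_{\omega\ge\omega_0}|P(\jmath\omega)-C_j(\jmath\omega)|=O(\tau).
\]
For small $\tau$ we thus have $\re P(\jmath\omega_0)\ge1-2\omega_0\tau-\eta>\frac12$. Hence the highest crossover $\omega_c$ of $P$ exceeds $\omega_0$. At $\omega_c$, \eqref{eq:low} gives $2\omega_c\tau\ge\frac12-\eta\ge\frac14$, so
\[
t_c\triangleq4\pi/\omega_c\le32\pi\tau.
\]

If only the $j$th actuator is delayed, then $\det(I-D\mcP)=1-(1-e^{-s\tau_j})P$. By Lemma~\ref{lem:margin}, the phase margin $\theta$ of $P$ at $\omega_c$ therefore exceeds $\omega_c\tau$. The filter $C_j$ satisfies the hypotheses of Lemma~\ref{lem:key} with these $\omega_c$, $\theta$ and $\eta$. If $1-10\delta-8\eta<0$, there is nothing to prove. Otherwise the step error $g$ of $C_j$ satisfies
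\[
\int_0^{t_c}g\,dt\ge(1-10\delta-8\eta)\,\tau/\kappa.
\]

The step response of $H_{ij}(1-C_j)$ is $z=h_{ij}*g$. It starts and ends at zero and has total variation $E$, so $E\ge2|z(t_c)|$. Since $h_{ij}(t)=B_{ij}+O(t)$ and $|g|\le1+\delta$,
\[
z(t_c)=B_{ij}\int_0^{t_c}g\,dt+O(\tau^2).
\]
This proves (a).

(b) Let $\epsilon>0$. By Theorem~\ref{th:filter} and rescaling, there is a filter $C^\circ$ with zero excess, $\tau^\star(C^\circ)>1$ and $\mu^\circ\triangleq\mu(C^\circ)\in(1/\kappa,1/\kappa+\epsilon)$. Write $1-C^\circ(\tau s)=s\Gamma(s)$. The impulse response of $\Gamma$ is $g^\circ(t/\tau)\ge0$, where $g^\circ$ is the step error of $C^\circ$. Thus $\nrm\Gamma=\mu^\circ\tau$. With $\alpha=\tau^{-1/2}$, use in every channel the filter
\begin{equation}\label{eq:design}
C^\tau(s)=C^\circ(\tau s)+\Gamma(s)\frac{\alpha s}{s+\alpha},
\qquad\text{for which}\qquad
1-C^\tau(s)=\Gamma(s)\frac{s^2}{s+\alpha}.
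\end{equation}
Because $\nrm{s/(s+\alpha)}=2$, the second term of $C^\tau$ has norm at most $2\mu^\circ\sqrt\tau$. The excess obeys the same bound. Write $sH_{ij}=B_{ij}+\tilde H_{ij}$ with $\tilde H_{ij}$ strictly proper. Then
\begin{equation}\label{eq:Gup}
\nrm{H_{ij}(1-C^\tau)}
=\nrm{\Gamma\Big(\frac{B_{ij}s}{s+\alpha}+\frac{s\tilde H_{ij}}{s+\alpha}\Big)}
\le\mu^\circ\tau\Big(2|B_{ij}|+\sqrt\tau\nrm{s\tilde H_{ij}}\Big).
\end{equation}

We next check the delay margin. By \eqref{eq:P}, \eqref{eq:design} and \eqref{eq:Gup}, $\mcP(s)=C^\circ(\tau s)I+o(1)$ uniformly on $\re s\ge0$. The function $1-(1-e^{-s\vartheta})C^\circ(s)$ has no zero with $\re s\ge0$ and $\vartheta\in[0,1]$, and it tends to $1$ uniformly as $|s|\to\infty$ there. It is therefore bounded away from zero. Hence the diagonal matrix $I-D(s)C^\circ(\tau s)$ has a uniformly bounded inverse when all $\tau_j\le\tau$. Since $D$ is bounded, $I-D\mcP$ is invertible for small $\tau$.

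Letting $\epsilon$ tend to zero slowly enough as $\tau\to0$ gives the upper bound in \eqref{eq:upper}, with vanishing excess. Part (a) gives the lower bound.

For excess exactly zero, use $C^\circ(\tau s)$ itself. The function $p_\tau(t)=g^\circ(t/\tau)/(\mu^\circ\tau)$ is a probability density that concentrates at $t=0$, so $\dot h_{ij}*p_\tau\to\dot h_{ij}$ in $L^1$. Consequently,
\begin{equation}\label{eq:shape}
\nrm{H_{ij}(1-C^\circ(\tau s))}
=\mu^\circ\tau\int_0^\infty|B_{ij}p_\tau+\dot h_{ij}*p_\tau|\,dt
=\mu^\circ\tau\big(\nrm{sH_{ij}}+o(1)\big).
\end{equation}
The stability argument is unchanged, and we again let $\epsilon\to0$ slowly.

(c) The filter $k/(s+k)$ has the single crossover $k$, with phase margin $\pi/2$. So $C^\circ=1/(1+\mu^\circ s)$ has $\tau^\star(C^\circ)>1$ whenever $\mu^\circ>2/\pi$. The stability argument above and \eqref{eq:shape} give the upper bound.

For the lower bound, consider first-order filters that tolerate $\tau\to0$ with $\rho_i=O(\tau)$, and any $j$ with $H_{ij}\not\equiv0$. Evaluating $H_{ij}(s)s/(s+k_j)$ at a fixed positive frequency where $H_{ij}\ne0$ shows that $k_j\to\infty$. Then $\mcP_{jj}-C_j=O(1/k_j)$ uniformly on the imaginary axis. Every crossover of $\mcP_{jj}$ is thus $k_j(1+o(1))$, with phase margin $\pi/2+o(1)$. Lemma~\ref{lem:margin} gives $k_j\tau\le\pi/2+o(1)$. Finally, \eqref{eq:shape} with $C^\circ=1/(1+s)$ and $1/k_j$ in place of $\tau$ gives $\nrm{H_{ij}(1-C_j)}=(\nrm{sH_{ij}}+o(1))/k_j$. Summing over $j$ completes the proof.
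\end{proof}

\begin{remark}
If $r_i>0$, the best first-order filter exceeds the optimum asymptotically by the factor
\[
\frac{2\kappa}\pi\cdot\frac{V_i}{2r_i}\ \ge\ \frac{2\kappa}\pi.
\]
The universal part $2\kappa/\pi$ is recovered by reshaping the filter with no excess. The remaining part is recovered by the second term of \eqref{eq:design}, with vanishing excess. If $r_i=0<V_i$, the ratio tends to infinity.
\end{remark}

\begin{remark}
For a fixed filter, tolerance of delay carries over to the piecewise-constant adaptive law. The proofs of \cite[Lemma 4 and Theorem 1]{zkh} show that the implemented input differs from $-\mcC\sigma$ by a causal operator on $\sigma$ whose peak gain tends to zero with $T$. This step uses only that $\mcC$ is stable and strictly proper. By the small-gain theorem, if $\mcC$ tolerates $\tau$, the sampled loop is bounded-input bounded-output stable for all $\tau_j\le\tau$ once $T$ is small enough.
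\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Low-Order Filters}
Table~\ref{tab} evaluates Lemma~\ref{lem:margin} for several filters with zero excess, each of which has a single crossover. Adding a second pole lowers the ratio $\tau^\star/\mu$. Splitting the filter into a fast half and a slow half, as the extremal kernel suggests, raises it. At order three the gain is already about $27\%$.

\begin{table}[h]
\centering
\caption{Delay margin per unit of mean for filters with zero excess}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
$C(s)$&$\mu$&$\tau^\star$&$\tau^\star/\mu$\\\hline
$(1+s)^{-2}$&$2$&$2.74$&$1.37$\\
$(1+s)^{-1}$&$1$&$\pi/2$&$1.57$\\
$\frac12(1+0.1s)^{-1}+\frac12(1+s)^{-2}$&$1.05$&$2.09$&$1.99$\\
$\frac12(1+\epsilon s)^{-1}+\frac12(1+s)^{-2}$, $\epsilon\to0$&$1$&$2\arctan2$&$2.21$\\\hline
Supremum (Theorem~\ref{th:filter})&&&$\kappa\approx2.56$\\\hline
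\end{tabular}
\end{table}

\subsection{Flight Control}
The F-16 model in \cite{zkh} has
\[
B=\begin{bmatrix}0.169&0.252\\-17.3&-1.58\\-0.169&-0.252\end{bmatrix},\qquad(b_1,b_2)=(2.4,\,0.9),
\]
so $r_1=r_3=0.6324$ and $r_2=42.942$. By Theorem~\ref{th:main}, to leading order and with vanishing excess, each millisecond of delay margin costs $4.9\times10^{-4}$ deg of tightening in flight path angle and in angle of attack, and $0.034$ deg/s in pitch rate. These slopes are the same for every stabilizing baseline gain.

The simulations in \cite{zkh} use the filter $200/(s+200)$, for which $\mu=5$ ms and $\tau^\star\approx7.85$ ms. Among filters with zero excess and the same mean, the supremum of $\tau^\star$ is about $12.79$ ms. These two margins refer to the filter loop alone.

\section{Conclusion}
We determined, to first order, how much state tightening the reference system of $\lone$-RG needs per unit of delay margin when the filter is diagonal and the input tightening tends to the uncertainty bound. The answer involves only $B$, the uncertainty bounds and the constant $\kappa$. We have not found the optimal constant for a fixed positive excess, or for simultaneous gain and delay errors. The least tightening that remains valid while the delay is actually present is also left open.

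\appendix[Proof of Lemma~\ref{lem:margin}]
\begin{proof}
Let $\chi_\tau(s)=1-(1-e^{-s\tau})C(s)$. We have $\chi_\tau(0)=1$, and the zeros of $\chi_\tau$ are symmetric about the real axis. By \eqref{eq:cross}, $\chi_\tau(\jmath\omega)=0$ for $\omega>0$ exactly when $\omega$ is a crossover and $\omega\tau\equiv\theta(\omega)\pmod{2\pi}$. Thus $\min\theta(\omega)/\omega$ is the smallest delay that produces a zero on the imaginary axis.

Any zero with $\re s\ge0$ satisfies $|C(s)|\ge\frac12$, so it lies in a compact set that does not depend on $\tau$. The set of delays that produce such a zero is therefore closed. It is nonempty, and it excludes $0$ because $\chi_0\equiv1$. Its smallest element is $\tau^\star(C)$. At this delay no zero can have $\re s>0$, since by Rouch\'e's theorem such a zero would persist for slightly smaller delays. Hence the zero at $\tau^\star(C)$ lies on the imaginary axis, which proves the claim.
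\end{proof}
\end{document}
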